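# Tight Bounds for the Inner Loop of IRLS-LARS on Perturbed Designs with Worst-Case Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

IRLS-LARS fits $L_1$ regularized logistic regression by calling LARS on least squares problems that share one design matrix but differ in their weights and responses. LARS is exponential in the worst case, and polynomial after a small random perturbation of the design. The polynomial bound needs weights and responses that are independent of the perturbation, which fails in IRLS-LARS after the first iteration. In this paper, we determine what a perturbation guarantees without this independence. Consider a bounded design with $N$ features, $N\le M\le N^{O(1)}$ instances, and Gaussian noise of inverse polynomial size. We prove that with high probability, for all labels at once, every iteration with margins $O(\sqrt N/\log N)$ takes $2^{O(\sqrt N)}$ LARS steps. We then construct a design with orthogonal features that attains this bound. If a $1/N$ fraction of its labels is chosen after the noise, the first call to LARS takes at most $N$ steps and the second takes $2^{\Omega(\sqrt N)}$.

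## Introduction

$L_1$ regularized logistic regression is a standard way to learn sparse classifiers. Lee, Lee, Abbeel and Ng (2006) proposed IRLS-LARS for this problem. Each iteration writes the quadratic model of the loss as a weighted least squares objective and minimizes it over the $L_1$ ball with LARS (Efron et al. 2004). They proved convergence and demonstrated efficiency by experiment. To turn the efficiency claim into a theorem, one must bound the number of steps in each call to LARS.

Mairal and Yu (2012) showed that the path followed by LARS can have $(3^N+1)/2$ linear segments, and no more. Sharma (2026) obtained the same number with inputs of polynomial bit length. A useful bound must therefore assume something about the data.

Li and Singer (2018) used smoothed analysis (Spielman & Teng 2004). They fixed a response, added Gaussian noise to a design with $M\ge N$, and proved that the path has polynomial length with high probability. Their theorem covers the first iteration of IRLS-LARS when the labels are fixed in advance. It does not cover later iterations, whose weights and responses are computed from the perturbed design.

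In this paper, we bound the path length for all these weights and responses simultaneously. With polynomially many instances, inverse polynomial noise and moderate margins, the bound is $2^{O(\sqrt N)}$. We know of no earlier subexponential bound for perturbed designs that holds for every response, even without weights. The proof shows that a long path forces a Schur complement of the Hessian to satisfy many approximate equations. The $N$ parameters that determine the weights are too few to satisfy them all.

Our lower bound shows that the exponent $\sqrt N$ cannot be improved. In our example, the algorithm's own reweighting cancels the noise on a block of $\Theta(\sqrt N)$ features and leaves an exponentially hard problem there. The algorithm starts from zero, and its stopping criterion does not let it avoid the hard iteration.

We note that our proofs borrow several ideas. Cutting the parameter range into pieces by a Lipschitz bound appears in Li and Singer (2018). Our count of tree leaves is the one used for mistake bounds (Littlestone 1988; Ben-David, Pál, & Shalev-Shwartz 2009). The Gaussian conditioning follows Bolthausen (2014). Our hard block uses the doubling idea of Klee and Minty (1972), which Murty (1978) and Fathi (1979) applied to complementarity problems. Fact 5 is a version of known results on random subset sums (Lueker 1998; Becchetti et al. 2022), proved here with the set system of Nisan and Wigderson (1994).

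## $L_1$ Regularized Logistic Regression

The design matrix $X\in\mathbb R^{N\times M}$ has columns $x^{(i)}$, with labels $y^{(i)}\in\{0,1\}$. The problem is

$$\min_{\|\theta\|_1\le C} f(\theta),\qquad f(\theta)=\sum_{i=1}^M\Big[\log\big(1+e^{\theta^\top x^{(i)}}\big)-y^{(i)}\theta^\top x^{(i)}\Big].$$

We call the numbers $\theta^\top x^{(i)}$ the *margins* of $\theta$. Let $\sigma$ be the sigmoid function. The Hessian of $f$ is $H(\theta)=X\Lambda X^\top$, where $\Lambda$ is diagonal with entries $\sigma'(\theta^\top x^{(i)})$. Unmarked norms are Euclidean or spectral.

**IRLS-LARS.** The algorithm starts at $\theta^{(0)}=0$. At an iterate $\theta$, it sets $G=H(\theta)$ and $b=H(\theta)\theta-\nabla f(\theta)$. LARS, with the LASSO modification, then follows the path

$$\gamma(\lambda)=\arg\min_\gamma\ \tfrac12\gamma^\top G\gamma-b^\top\gamma+\lambda\|\gamma\|_1 \tag{1}$$

from large $\lambda$ downward, until $\|\gamma\|_1=C$ or $\lambda=0$. A backtracking line search toward the endpoint gives the next iterate. As usual, it tries the full step first and has Armijo parameter at most $1/2$.

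For $G\succ0$, the solution of (1) is characterized by its *correlations* $b-G\gamma$. They lie in $[-\lambda,\lambda]$, and equal $\lambda\,\mathrm{sign}(\gamma_j)$ wherever $\gamma_j\ne0$. Each sign vector of $\gamma(\lambda)$ occurs on an interval on which the path is affine (Mairal & Yu 2012, proof of Lemma 2). We assume exact arithmetic and count one LARS *step* for each nonzero linear segment traversed. Let $T(G,b)$ be the number of distinct sign vectors on the whole path. It bounds the number of steps for every $C$.

**Perturbed designs.** Throughout, $X=\bar X+\nu\Gamma$. Here $\bar X$ is fixed with entries in $[-1,1]$, $0<\nu\le1$, and $\Gamma$ has independent standard Gaussian entries.

## Our Upper Bound

In this section, we bound $T(H(\theta),b)$ uniformly in $\theta$ and $b$. The labels affect a call to LARS only through these two vectors.

### Preliminaries

**Supports along a plane.** Let $S\in\mathbb R^{n\times n}$ be symmetric with spectrum in $[1/K,K]$, where $K\ge100$. For each $w\in\mathbb R^n$ there is a unique pair $(v,s)$ with

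$$Sv-s=w,\qquad v,s\ge0,\qquad v^\top s=0. \tag{2}$$

These are the optimality conditions for minimizing $\frac12v^\top Sv-w^\top v$ over $v\ge0$. The pair is positively homogeneous in $w$. Two solutions satisfy $(v-v')^\top(s-s')\le0$, which gives

$$\|v-v'\|\le K\|w-w'\|,\qquad \|s-s'\|\le K^3\|w-w'\|. \tag{3}$$

Let $p(S)$ be the largest number of distinct supports that $v$ takes as $w$ ranges over a subspace of dimension at most two.

**Reductions.** For disjoint index sets $A$ and $U$, the *reduction* of $S$ to $(A,U)$ is the Schur complement

$$S'=S_{UU}-S_{UA}S_{AA}^{-1}S_{AU}.$$

Its spectrum also lies in $[1/K,K]$, and a reduction of a reduction is a reduction.

We identify $\mathbb R^U$ with the vectors supported on $U$, and put $\pi w=w_U-S_{UA}S_{AA}^{-1}w_A$. This is the projection onto $\mathbb R^U$ whose kernel is spanned by the vectors $Se_j$ with $j\in A$ and $e_j$ with $j\notin A\cup U$. We have $\|\pi\|\le2K^2$, and $S'v=\pi Sv$ for $v\in\mathbb R^U$.

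If $(v,s)$ solves (2) and $\mathrm{supp}(v)\setminus U=A$, then $(v_U,s_U)$ solves (2) for $S'$ and $\pi w$. We therefore call the indices in $U$ *free*, those in $A$ *frozen active*, and the others *frozen inactive*.

### A bound for all iterates and responses

**Theorem 1.** *Let $N\ge2$ and fix $B\ge\max(M,N,1/\nu)$. With probability at least $1-e^{-N}$, the following holds. For every $\theta$ with $\|\theta\|\le B$ and $H(\theta)\succeq I/B$, and every $b\in\mathbb R^N$,*

$$\log T(H(\theta),b)=O\big(\sqrt N+\log N\,\log B\big).$$

*The implied constant is absolute.*

*Proof.* Put $K=100B^2$. By Gaussian concentration, $\|X\|_F\le4\sqrt{MN}\le 4B$ except with probability $e^{-2MN}$. On this event $\|X\|\le K$, and every Hessian in the theorem has spectrum in $[1/K,K]$. The proof uses three facts. The first removes the signs of the coefficients.

**Fact 1.** *If $G\in\mathbb R^{N\times N}$ has spectrum in $[1/K,K]$, then $T(G,b)\le(K^4+1)\max_\Sigma p(\Sigma G\Sigma)$, where $\Sigma$ ranges over diagonal sign matrices.*

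*Proof of Fact 1.* Let $u(\lambda)=(b-G\gamma(\lambda))/\lambda$. The vector $\gamma/\lambda=G^{-1}b/\lambda-G^{-1}u$ lies in the normal cone of $[-1,1]^N$ at $u$.

Let $a(\lambda)$ be $G^{-1}b/\lambda$ with each coordinate clipped to $[-K^2,K^2]$. Since $\|G^{-1}u\|_\infty<K^2$, the coordinates of $a-G^{-1}u$ have the same signs as those of $\gamma$. Hence $u(\lambda)$ minimizes $\frac12u^\top G^{-1}u-a(\lambda)^\top u$ over the cube. This minimizer is a $K$-Lipschitz function of $a$.

Each coordinate of $a(\lambda)$ is monotone and keeps its sign. So the curve $a$ has length at most $NK^2$, and the curve $u$ has length at most $K^4$. Cut $(0,\infty)$ into at most $K^4+1$ intervals, on each of which $u$ moves by at most 1.

On such an interval no $\gamma_j$ takes both signs, because $u_j$ would have to take both values $\pm1$. Choose $\Sigma$ with $\Sigma\gamma\ge0$ throughout the interval. Then $v=\Sigma\gamma$ and $s=\lambda(\mathbf 1-\Sigma u)$ solve (2) for the matrix $\Sigma G\Sigma$ and $w=\Sigma b-\lambda\mathbf 1$. These vectors $w$ lie in a subspace of dimension at most two. □

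The second fact identifies the structure behind a long path. A *$(d,\epsilon)$-witness* for an $n\times n$ matrix $S$ is a pair $V,L\in\mathbb R^{n\times d}$ such that:

- **(W1)** $\|V\|_F,\|L\|_F\le K^5$, and $L$ has rank at most two.
- **(W2)** $V$ has at most $0.1nd$ nonzero entries, and at least $0.8d$ of its singular values are at least $K^{-12}$.
- **(W3)** $\|(SV-L)_\Omega\|_F\le\epsilon$ for some set $\Omega$ of at least $0.9nd$ positions.

**Fact 2.** *Let $S$ be $n\times n$ with spectrum in $[1/K,K]$. Let $20\le d\le n\le K$ and $0<\epsilon\le K^{-11}$. If $S$ has no $(d,\epsilon)$-witness, then*

$$p(S)\le\frac{K^{11}}{\epsilon}\Big(\frac{en}{d}\Big)^{d}\,p^*,$$

*where $p^*$ is the maximum of $p(S')$ over reductions $S'$ of size at most $39n/40$.*

*Proof of Fact 2.* Fix a subspace $W$ of dimension at most two, and let $a=\lfloor n/20\rfloor\ge n/40$. We build a binary tree of pairs $(A,U)$, with all indices free at the root. A node with $a$ frozen indices is a leaf.

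Call any other node *sparse* if there are $v,s\in\mathbb R^U$ with

$$|\mathrm{supp}(v)\cup\mathrm{supp}(s)|\le a,\qquad \|(v,s)\|_\infty=1,\qquad \mathrm{dist}\big(\pi(Sv-s),\pi W\big)\le\epsilon K^{-3}. \tag{4}$$

A node that is not sparse is also a leaf. At a sparse node, choose such a pair and an index $j$ with $|v_j|=1$ or $|s_j|=1$. Its two children freeze $j$ active and inactive, respectively. If $|v_j|=1$, we *mark* the edge to the inactive child. Otherwise we mark the edge to the active child.

Each support that occurs along $W$ agrees with the frozen indices of exactly one leaf.

*Each leaf accounts for at most $K^{11}p^*/\epsilon$ supports.* This is clear for a leaf with $a$ frozen indices, so consider a leaf that is not sparse. Let $(v,s)$ solve its reduced problem for a unit vector $w\in\pi W$. Since $(K+1)\sqrt n\le K^2$, we have $\|(v,s)\|_\infty\ge K^{-2}$.

Put $\zeta=\epsilon K^{-7}$. More than $a$ indices must satisfy $\max(v_j,s_j)>\zeta$. If not, setting all other coordinates to zero and normalizing gives (4), with error at most $K^4\zeta$.

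By (3), each of these indices stays in or stays out of the support when $w$ moves by at most $\epsilon K^{-10}$. We can freeze $a$ of them, so at most $p^*$ supports occur in this neighborhood of $w$ in $\pi W$. At most $4K^{10}/\epsilon$ such neighborhoods cover the unit sphere of $\pi W$. Homogeneity handles all other nonzero vectors, and the zero vector adds one support. This proves the claim.

A leaf is determined by the depths of the marked edges above it. If every path has fewer than $d$ marked edges, there are at most $\sum_{i<d}\binom ni\le(en/d)^d$ leaves, and the fact follows.

*A path with $d$ marked edges gives a witness.* For the $\ell$-th marked edge, let $(v^\ell,s^\ell)$, $j_\ell$ and $\pi_\ell$ be the pair, index and projection at its upper node. Let $(A,U)$ be the last node on the path, with projection $\pi$. The kernels grow along the path, so $\pi\pi_\ell=\pi$.

Put $r^\ell=Sv^\ell-s^\ell$ and $R_\ell=\pi r^\ell$. By (4), $R_\ell$ is within $2\epsilon/K$ of $\pi W$. Let $L_\ell$ be its orthogonal projection onto $\pi W$. The matrices with these columns satisfy $\mathrm{rank}\,L\le2$ and $\|R-L\|_F\le\epsilon$.

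By the description of $\ker\pi$, we can write $r^\ell-R_\ell=Sv'-s'$. Here $v'=S_{AA}^{-1}r^\ell_A$ is supported on $A$, and $s'$ is supported on the frozen inactive indices. Define columns $V_\ell=v^\ell-v'$ and $Y_\ell=s^\ell-s'$. Then

$$SV-Y=R. \tag{5}$$

We have $\|r^\ell\|\le K^2$, $\|V_\ell\|\le2K^3$ and $\|L_\ell\|\le2K^4$, which gives (W1). Each column of $V$ and of $Y$ has at most $2a\le n/10$ nonzero entries. This gives the first half of (W2), and also (W3) with $\Omega$ the zero positions of $Y$.

It remains to bound the singular values. Form a $d\times d$ matrix $F$ as follows. Its $\ell$-th row is row $j_\ell$ of $V$ if $j_\ell$ was frozen inactive, and row $j_\ell$ of $Y$ otherwise. The corrections $v'$ and $s'$ vanish in these rows. Hence the entries of $F$ lie in $[-1,1]$, and the marking rule makes its diagonal entries $\pm1$. Also $F$ is triangular, because $j_\ell$ is not free at later nodes.

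Thus $|\det F|=1$ and $\|F\|\le K$, so at most $d/11$ singular values of $F$ are below $K^{-10}$. It follows that $\|Ft\|\ge K^{-10}\|t\|$ on a subspace of $\ker L$ of dimension at least $10d/11-2\ge0.8d$. For $t$ in this subspace, (5) gives

$$K^{-10}\|t\|\le\|Vt\|+\|Yt\|\le(1+K)\|Vt\|+\epsilon\|t\|.$$

So $\|Vt\|\ge K^{-12}\|t\|$ there, which completes (W2). This contradicts the hypothesis. □

The third fact shows that no choice of $\theta$ creates a large witness.

**Fact 3.** *There is an absolute constant $c_0\ge14$ such that, for $\epsilon=K^{-c_0}$, the following event has probability at most $Ne^{-100N}$. The design satisfies $\|X\|\le4B$, and for some $\theta$ as in Theorem 1, some reduction of $H(\theta)$ of size $n\ge40\sqrt N$ has a $(\lceil100N/n\rceil,\epsilon)$-witness.*

*Proof of Fact 3.* Fix $n$ and let $d=\lceil100N/n\rceil$. Then $nd\ge100N$ and $d+1\le n/8$.

*Discretization.* Suppose $(V,L)$ is a witness for the reduction $S$ of $H(\theta)$ to $(A,U)$. Write $L=L_1L_2^\top$, where $L_1$ has two orthonormal columns. Round the entries of $\theta,V,L_1,L_2$ toward zero to multiples of $\epsilon$.

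Since $|\sigma''|\le1$, the Hessian is $\|X\|^3$-Lipschitz in $\theta$. Reduction is $K^{O(1)}$-Lipschitz on matrices with spectrum in $[1/(2K),2K]$. So the rounded objects, for which we keep the same names, satisfy

$$\|X\|\le K,\qquad H(\theta)\succeq I/(2K),\qquad \|(SV-L)_\Omega\|_F\le K^{c}\epsilon, \tag{6}$$

where $c$ is absolute and independent of $c_0$. At least $0.8d$ singular values of the rounded $V$ are at least $K^{-12}/2$.

There are at most $3^N4^{nd}\le5^{nd}$ choices of $A$, $U$, $\Omega$ and the support of $V$. The number of rounded entries is at most $N+0.1nd+2n+2d\le0.15nd$, and each takes at most $3K^5/\epsilon$ values.

*The probability of one choice.* Fix all these objects. Let $X_U$ and $\Gamma_U$ denote the rows indexed by $U$. Let $\Pi$ be the orthogonal projector in $\mathbb R^U$ onto the vectors orthogonal to $\theta_U$ and to the columns of $V$. Its rank is at least $7n/8$.

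Condition on the rows of $X$ outside $U$ and on $(I-\Pi)\Gamma_U$. This determines the margins, hence $\Lambda$. It also determines $X_U^\top V$, and hence

$$Z=\big(\Lambda-\Lambda X_A^\top(X_A\Lambda X_A^\top)^{-1}X_A\Lambda\big)X_U^\top V.$$

(If the inverse does not exist, (6) fails.) We have $SV=X_UZ$, and $\Pi\Gamma_U$ is independent of what we conditioned on. So $SV$ is conditionally Gaussian, with covariance $\nu^2(Z^\top Z)\otimes\Pi$.

If (6) holds, then $\|Zt\|\ge\|SVt\|/K\ge\|Vt\|/(2K^2)$ for all $t$. We may therefore assume that at least $0.8d$ singular values of $Z$ are at least $K^{-15}$, since otherwise (6) has conditional probability zero.

The covariance then has at least $0.7nd$ eigenvalues that are at least $K^{-32}$. By interlacing, its principal submatrix on $\Omega$ has at least $0.6nd$ such eigenvalues. The components of $(SV-L)_\Omega$ along the corresponding eigenvectors are independent Gaussians with standard deviation at least $K^{-16}$. Hence, for $c_0\ge c+16$, the probability of (6) is at most $(K^{c+16}\epsilon)^{0.6nd}$.

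The union bound for this $n$ is

$$\Big[5\,(3K^5/\epsilon)^{0.15}\,(K^{c+16}\epsilon)^{0.6}\Big]^{nd}.$$

For a large enough $c_0$ this is at most $e^{-nd}\le e^{-100N}$. Summing over $n$ proves the fact. □

We can now finish the proof of the theorem. The two failure probabilities sum to at most $e^{-N}$. Assume that neither failure occurs. Sign changes do not affect whether a witness exists, since we can change the signs of the rows of $V$ and $L$ as well.

Start from any $\Sigma H(\theta)\Sigma$. While the current matrix has size $n\ge40\sqrt N$, apply Fact 2 with $d=\lceil100N/n\rceil$ and pass to a reduction that attains $p^*$. This happens $O(\log N)$ times, and the final matrix has at most $2^{40\sqrt N}$ supports.

The factors $K^{11}/\epsilon$ contribute $O(\log N\log B)$ to the logarithm. For the other factors, write $n=t\sqrt N$. Then

$$d\log\frac{en}{d}\le202\sqrt N\,\frac{\log t}{t}.$$

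The values of $t$ are at least 40, and consecutive values differ by a factor of at least $40/39$. These terms therefore sum to $O(\sqrt N)$. Fact 1 completes the proof. □

**Corollary 1.** *Let $M\ge N\ge2$ and fix $\rho\ge0$. With probability at least $1-2/N$, for all labels and all $C$, every iteration of IRLS-LARS that starts from margins in $[-\rho,\rho]$ takes at most*

$$\exp\Big(O\big(\sqrt N+(\rho+\log(M/\nu))\log N\big)\Big)$$

*LARS steps.*

*Proof.* A given row of $X$ is within $\nu/N^2$ of the span of the other rows with probability at most $1/N^2$. So with probability at least $1-1/N$, the smallest singular value of $X$ is at least $\nu N^{-5/2}$. The weights are at least $e^{-\rho}/4$, and $\|X^\top\theta\|\le\rho\sqrt M$. Theorem 1 now applies with $B=4e^\rho M^5/\nu^2$. □

We note that taking $\theta=0$ in Theorem 1 bounds the ordinary LASSO path for all responses at once. The proof of Theorem 1 also applies unchanged to any generalized linear model whose weights are a 1-Lipschitz function of the margin with values in $[0,1/4]$.

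## Our Lower Bound

In this section, we show that an actual run of IRLS-LARS attains the bound of Corollary 1, up to the constant in the exponent.

**Theorem 2.** *For every sufficiently large $N$ there are $M\ge N$, $\nu$ and $C$, with $M,1/\nu,C\le N^{O(1)}$, a matrix $\bar X\in[-1,1]^{N\times M}$ with orthogonal rows, and fixed labels for all but at most $M/N$ instances, with the following property. With probability at least $1-e^{-N}$ over the noise, the remaining labels can be chosen so that:*

1. *The first call to LARS takes at most $N$ steps.*
2. *The iterate $\theta^{(1)}$ has margins in $[-2,2]$, and $f(\theta^{(1)})-f^*\ge10^{-4}f^*$, where $f^*$ is the optimal value.*
3. *The second call to LARS takes $2^{\Omega(\sqrt N)}$ steps.*

Lee et al. (2006) stop at relative error $10^{-6}$, so the second item forces the second call.

*Proof.* We need two facts. The first supplies a long path for a matrix close to the identity. It also shows that Theorem 1 would be false without noise.

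**Fact 4.** *For large $n$ and $h=(10^4+1)n$, there are a symmetric $G_0\in\mathbb R^{h\times h}$ and $b_0\in\mathbb R^h$, with $\|G_0-I\|\le1/10$ and $\|b_0\|=O(\sqrt n)$, that have the following property. For every symmetric $G$ and every $b$ within $2^{-10n}$ of them, the path (1) has at least $2^n$ segments with distinct nonempty supports in $1<\lambda<2$.*

*Proof of Fact 4.* Let $\delta=1/100$. For $1\le j,l\le n$, define

$$S_{jj}=1,\qquad S_{jl}=2\delta^{|j-l|}\ \ (j\ne l),\qquad q_j=\delta^{j-1},\qquad w_j(t)=\delta^{j-1}(t-2^{-j}).$$

Then $\|S-I\|\le4\delta/(1-\delta)<0.05$. For $t>0$, the solution of (2) at $w(t)$ satisfies $v^\top Sv=w(t)^\top v\le t\,q^\top v$. Hence $\|v\|\le2t$ and $q^\top v\le2t$.

We claim that every subset of $\{1,\dots,n\}$ is the support of $v$ at some $t$ with

$$\min(t,1-t)\ge3^{-n}/2,\qquad v_j+s_j\ge200^{-n}\ \text{ for all } j.$$

For $n=0$, take $t=1/2$. For the induction, let primes denote the problem of size $n-1$, and take one of its triples $(t',v',s')$. Put

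$$\omega=\tfrac12(1-t')+\delta^2q'^\top v',\qquad v=\big(v_1,\tfrac\delta2v'\big),\qquad t=\tfrac12t'+2v_1.$$

Substitution gives $Sv-w(t)=(\omega-v_1,\frac\delta2s')$. So both $v_1=0$ and $v_1=\omega$ give solutions of (2). The corresponding values of $t$ are $t'/2$ and $1-t'/2+2\delta^2q'^\top v'$. Both satisfy $\min(t,1-t)\ge t'/3$. Also $\omega\ge3^{1-n}/4\ge200^{-n}$. This proves the claim.

Now let $m=10^4n$ and $c=\mathbf 1+\delta q\in\mathbb R^n$, and define

$$G_0=\begin{pmatrix}S+cc^\top/m&c\mathbf 1^\top/m\\ \mathbf 1c^\top/m&I_m\end{pmatrix},\qquad b_0=\begin{pmatrix}3c+\delta w(-1)\\ 3\cdot\mathbf 1\end{pmatrix}.$$

Since $\|c\|\le2\sqrt n$, we have $\|G_0-I\|\le1/10$. For each of the $2^n$ triples $(t,v,s)$, put

$$\lambda=1+t,\qquad \gamma=\big(\delta v,\ (3-\lambda-\delta c^\top v/m)\mathbf 1\big).$$

The last $m$ coefficients are at least $1/2$. The correlations are $b_0-G_0\gamma=(\lambda\mathbf 1-\delta s,\ \lambda\mathbf 1)$, and $\|s\|\le4$. So $\gamma$ solves (1). Its nonzero coefficients are at least $\delta\,200^{-n}$, and the correlations of its zero coefficients are at least that far from $\pm\lambda$.

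By strong convexity, passing to $(G,b)$ moves the solution by at most $2(\|b-b_0\|+\|G-G_0\|\|\gamma\|)=O(\sqrt n\,2^{-10n})$. The correlations move by the same order. For large $n$, each of the $2^n$ supports therefore persists on an open interval of $\lambda$. Such intervals belong to distinct linear segments. □

The second fact lets binary labels steer the first iterate with exponential precision.

**Fact 5.** *Let $N$ be large, and let $1\le Q\le2^N$ be an integer. Draw $4QN^{15}$ independent standard Gaussian vectors in $\mathbb R^N$. With probability at least $1-e^{-2N}$, every $z$ with $\|z\|\le Q$ is within $2^{-N}$ of the sum of some subset of them.*

*Proof of Fact 5.* First fix $z$ with $\|z\|\le1$, and let $\mathcal B$ be the ball of radius $\beta=4^{-N}/2$ about $z$. Take a prime $P\in[N^6,2N^6]$, and index a block of $P^2$ vectors by $\mathbb F_P^2$. For each polynomial over $\mathbb F_P$ of degree less than $N^3$, sum the vectors on its graph. Each sum has distribution $\mathcal N(0,PI)$. Two graphs share fewer than $N^3$ points, so two sums have correlation coefficient at most $N^{-3}$.

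Let $a=(2\pi P)^{-N/2}\mathrm{vol}(\mathcal B)=2^{-O(N^2)}$. One sum lies in $\mathcal B$ with probability between $e^{-2/P}a$ and $a$. Two different sums both lie there with probability at most $(1-N^{-6})^{-N/2}a^2$. There are $P^{N^3}$ sums, and $P^{N^3}a\to\infty$. By the second moment inequality, some sum lies in $\mathcal B$ with probability at least $1/2$.

A group of $N^3$ independent blocks thus misses $\mathcal B$ with probability at most $2^{-N^3}$. Take a union bound over $Q$ groups and a $\beta$-net of the unit ball, which has $2^{O(N^2)}$ points. With the stated probability, every group approximates every point of the unit ball within $4^{-N}$. For $\|z\|\le Q$, let each group approximate $z/Q$. □

We now build the data set. We use small parameters $\tau,\eta,\nu$ and an integer $J$. They are chosen in this order, with $1/\tau$, $1/\eta$, $1/\nu$ and $J/(8N)$ each a sufficiently large fixed power of $N$. The symbol "poly" denotes a power of $N$ whose exponent does not depend on these choices.

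**The design.** Take the largest $n$ for which $2h+h(h+1)/2\le N$, so that $n=\Theta(\sqrt N)$. Call the first $h$ features *hard* and the other $N'=N-h$ features *controls*. Define symmetric matrices $P_0,P_1$ by

$$P_0+P_1=I,\qquad \tfrac14P_0+\sigma'(1)P_1=\tfrac29G_0.$$

Since $0.196<\sigma'(1)<0.197$ and $\|G_0-I\|\le1/10$, both are at least $I/20$.

Choose $u_1,\dots,u_{N'}\in\mathbb R^h$ with $2\sum_ku_ku_k^\top=P_1$ as follows. The first $h(h+1)/2$ are the vectors $(e_j+e_l)/(20h)$ for $j\le l$. They contribute at most $I/50$ to $2\sum_k u_ku_k^\top$. The next $h$ factor the remainder, and any others are zero. The instance *types* are

$$(\pm u_k,\ e_k)\quad(1\le k\le N'),\qquad\qquad (P_0^{1/2}e_j,\ 0)\quad(1\le j\le h).$$

Their outer products sum to $\mathrm{diag}(I_h,2I_{N'})$.

Take $J$ copies of each type, together with $J/(2N)$ *blank* instances equal to zero. Multiply the control rows by $\eta$ to obtain $\bar X$, and set $C=1.06N'/\eta$.

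The labels of the blanks, and of $J/(2N)$ copies of each type, remain open. This is at most $M/N$ labels. Among the other copies of a type, we give label 1 to three quarters for types of the first kind, and to one half for types of the second kind.

We work mostly in rescaled coordinates. With $\Delta=\mathrm{diag}(I_h,\eta I_{N'})$, put $\tilde X=\Delta^{-1}X$ and $\tilde\theta=\Delta\theta$. This leaves the margins unchanged. With probability at least $1-e^{-N}$, two things hold. Every column of $\Gamma$ has norm at most $N$, and the conclusion of Fact 5 holds for its blank columns with $Q=\lceil2N/\nu\rceil$. We assume both. Each column $\tilde x^{(i)}$ is then within $\nu N/\eta\le\tau$ of its noiseless value.

**The second subproblem as a function of the first iterate.** The unconstrained Newton step from zero is the solution $\theta$ of

$$\tfrac14XX^\top\theta=X\big(y-\tfrac12\mathbf 1\big). \tag{7}$$

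If this $\theta$ is the next iterate, then (7) eliminates the labels from the next linear term:

$$b=\sum_i\psi(\theta^\top x^{(i)})\,x^{(i)},\qquad \psi(t)=t\sigma'(t)+\tfrac t4+\tfrac12-\sigma(t).$$

Let $\xi^{(i)}$ be the hard part of $x^{(i)}$. The hard blocks of $H(\theta)$ and $b$, divided by $J$, are

$$\Phi(\tilde\theta)=\frac1J\sum_i\Big(\sigma'(\tilde\theta^\top\tilde x^{(i)})\,\xi^{(i)}\xi^{(i)\top},\ \ \psi(\tilde\theta^\top\tilde x^{(i)})\,\xi^{(i)}\Big).$$

**Cancelling the noise.** Let $\Phi_0$ be this map without noise, and let $\theta_0=(0,\mathbf 1)$. Then $\Phi_0(\theta_0)=(\frac29G_0,0)$. We vary only the hard coordinates and the first $h(h+1)/2$ controls. The types $\pm u_k$ come in pairs and $\sigma''(0)=0$, so the derivative $D$ of $\Phi_0$ at $\theta_0$ is block diagonal:

- Control $k$ changes only the matrix component, at rate $2\sigma''(1)u_ku_k^\top$. These matrices form a basis of the symmetric matrices, in which any matrix of unit norm has coefficients at most poly.
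- The hard coordinates change only the vector component, through the matrix $\psi'(0)P_0+\psi'(1)P_1$. This matrix is at least $I/10$, because $\psi'(t)=\frac14+t\sigma''(t)$ and $|\sigma''(1)|<0.1$.

Thus $D$ is invertible and $\|D^{-1}\|\le\text{poly}$. On the unit ball about $\theta_0$, the second derivatives of $\Phi_0$ are at most poly, and $\|\Phi-\Phi_0\|\le\text{poly}\cdot\tau$. Here we used $M/J\le4N$. The continuous map

$$z\mapsto z-D^{-1}\Big(\Phi(\theta_0+z)-\tfrac29(G_0,\tau b_0)\Big)$$

therefore has norm at most $\text{poly}\cdot(\|z\|^2+\tau)$. For small $\tau$, it sends the ball of radius $\tau^{2/3}$ into itself. Brouwer's theorem gives a point $\theta^\dagger$ with

$$\|\theta^\dagger-\theta_0\|\le\tau^{2/3},\qquad \Phi(\theta^\dagger)=\tfrac29(G_0,\tau b_0). \tag{8}$$

**Choosing the labels.** We want (7) to hold, almost exactly, at $\tilde\theta=\theta^\dagger$. Begin by giving the blanks label 0, and the open copies of each type the fractional label $3/4$ or $1/2$, according to its kind. Without noise, these labels satisfy (7) at $\tilde\theta=\theta_0$. So the discrepancy

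$$g=\tfrac14\tilde X\tilde X^\top\theta^\dagger-\tilde X\big(y-\tfrac12\mathbf 1\big)$$

has norm at most $J\cdot\text{poly}\cdot\tau^{2/3}$.

Let $E$ be the sum of $\tilde x^{(i)}\tilde x^{(i)\top}$ over the open copies, so that $E\succeq JI/(4N)$. Adding $\tilde x^{(i)\top}E^{-1}g$ to the label of each open copy removes the discrepancy. For small $\tau$, these labels stay in $[0,1]$.

The labelings of the open copies by numbers in $[0,1]$ with zero discrepancy thus form a nonempty polytope, cut out by $N$ equations. A vertex of it has at most $N$ fractional coordinates. Rounding them leaves an error of norm at most $2N$ in (7). The blanks are $\nu$ times standard Gaussian vectors. By Fact 5, changing the labels of some blanks to 1 reduces the error to at most $2^{-N}$.

All labels are now binary. Since $\tilde X\tilde X^\top\succeq JI/2$, the solution of (7) satisfies

$$\|\tilde\theta-\theta^\dagger\|\le N^{O(1)}2^{-N}. \tag{9}$$

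**The first iteration.** The matrix $XX^\top/J$ is within $\text{poly}\cdot\nu$ of $\mathrm{diag}(I_h,2\eta^2I_{N'})$. For small $\nu$, the inverse of each of its principal submatrices therefore maps every $\pm1$ vector to a vector with the same signs. On a segment with support $A$, we have $-d\gamma_A/d\lambda=H(0)_{AA}^{-1}\,\mathrm{sign}(\gamma_A)$. So nonzero coefficients only grow in magnitude, and LARS takes at most $N$ steps.

The solution of (7) has $L_1$ norm $(1+o(1))N'/\eta<C$, so LARS returns it. Since $H(\cdot)\preceq H(0)$, this solution satisfies $f(\theta)\le f(0)+\frac12\nabla f(0)^\top\theta$. The line search accepts it as $\theta^{(1)}$.

By (8) and (9), its margins $\mu_i$ are $1+o(1)$ on copies of types of the first kind, and $o(1)$ elsewhere. The former make up a $1-o(1)$ fraction of the data. For $1\le t\le1.05$, Equation (7) gives

$$\frac{d}{dt}f(t\theta^{(1)})=\sum_i\mu_i\Big(\sigma(t\mu_i)-\tfrac12-\tfrac{\mu_i}{4}\Big)\le M\big(\sigma(1.05)-\tfrac34+o(1)\big)\le-0.009M.$$

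The point $1.05\,\theta^{(1)}$ is feasible, and $f^*\le f(0)=M\log2$. This proves the first two items.

**The second iteration.** By (8) and (9), the hard block of the second subproblem is $\frac{2J}9(G,\tau b)$, where $(G,b)$ is within $N^{O(1)}2^{-N}\le2^{-10n}$ of $(G_0,b_0)$. By Fact 4, the path of this block alone has at least $2^n$ segments in the range

$$2J\tau/9<\lambda<4J\tau/9.$$

In this range, its $L_1$ norm is at most $\text{poly}\cdot\tau<C$.

Extend these solutions by zero on the controls. Every entry in a control row of $X$ has magnitude at most $2\eta$. So the correlations of the controls are at most $J\eta\cdot\text{poly}$, which is below $2J\tau/9$ for small $\eta$. The extended solutions therefore lie on the path of the full subproblem. LARS traverses all $2^n=2^{\Omega(\sqrt N)}$ segments before it stops. □

## Conclusions

In this paper, we bounded the inner loop of IRLS-LARS on randomly perturbed designs. For $N\le M\le N^{O(1)}$, inverse polynomial noise and margins $O(\sqrt N/\log N)$, with high probability every iteration takes $2^{O(\sqrt N)}$ LARS steps, whatever the labels. A design in this regime forces $2^{\Omega(\sqrt N)}$ steps. Perturbing the design thus removes the exponential worst case, but it cannot give a polynomial guarantee for all labels.

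Two cases remain open. Our upper bound needs a nonsingular Hessian, so it does not cover $M<N$. Our lower bound chooses a $1/N$ fraction of the labels after the noise, so it does not rule out a polynomial bound when every label is fixed in advance.

## References

Becchetti, L.; da Cunha, A.; Clementi, A.; d'Amore, F.; Lesfari, H.; Natale, E.; and Trevisan, L. 2022. On the multidimensional random subset sum problem. arXiv:2207.13944.

Ben-David, S.; Pál, D.; and Shalev-Shwartz, S. 2009. Agnostic online learning. In *Conference on Learning Theory*.

Bolthausen, E. 2014. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics* 325:333–366.

Efron, B.; Hastie, T.; Johnstone, I.; and Tibshirani, R. 2004. Least angle regression. *Annals of Statistics* 32(2):407–499.

Fathi, Y. 1979. Computational complexity of LCPs associated with positive definite symmetric matrices. *Mathematical Programming* 17:335–344.

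Klee, V., and Minty, G. J. 1972. How good is the simplex algorithm? In *Inequalities III*, 159–175. Academic Press.

Lee, S.-I.; Lee, H.; Abbeel, P.; and Ng, A. Y. 2006. Efficient $L_1$ regularized logistic regression. In *AAAI*.

Li, Y., and Singer, Y. 2018. The well tempered Lasso. In *International Conference on Machine Learning*. arXiv:1806.03190.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2:285–318.

Lueker, G. S. 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12(1):51–62.

Mairal, J., and Yu, B. 2012. Complexity analysis of the Lasso regularization path. In *International Conference on Machine Learning*. arXiv:1205.0079.

Murty, K. G. 1978. Computational complexity of complementary pivot methods. *Mathematical Programming Study* 7:61–73.

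Nisan, N., and Wigderson, A. 1994. Hardness vs randomness. *Journal of Computer and System Sciences* 49(2):149–167.

Sharma, D. 2026. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

Spielman, D. A., and Teng, S.-H. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51(3):385–463.
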